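\documentclass[aps,prl,reprint,10pt,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,mathtools}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restated}{Restatement}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\dens}[1]{\ket{#1}\!\!\bra{#1}}
\allowdisplaybreaks[4]

\begin{document}

\title{Re-using Clifford circuits on several copies: exponential gains and their price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thrifty shadow estimation saves circuits by running each of them many times.
Helsen and Walter showed that for random Clifford circuits this gains nothing in the worst case, and proposed adding T gates.
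We ask how much can be gained without T gates if a Clifford circuit may act on several copies of the state at once.
We consider non-adaptive circuits, arbitrary estimators, sufficiently many qubits, and the worst-case mean squared error over all states and all traceless observables of unit Hilbert--Schmidt norm.
With unlimited repetitions, the optimal error of $M$ circuits on $t$ copies each is $\Theta(2^{-t/2}/M)$.
One circuit on $4\log_2(1/\eps)+O(1)$ copies can therefore replace $\eps^{-2}$ single-copy circuits.
With $R$ repetitions, the optimal error of circuits acting on $c\geq\sqrt{\log_2R}$ copies in total is $2^{-\Theta(\sqrt{\log R})}/c$, up to a factor polylogarithmic in~$c$.
The saving thus costs quasi-polynomially many shots.
We also show that a single Clifford measurement on $t$ copies can determine all $n$-qubit states if and only if $t\geq 2n+1$.
\end{abstract}
\maketitle

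Shadow estimation~\cite{HKP} predicts expectation values $\tr(O\rho)$ from randomized measurements that are made before the observable~$O$ is known.
With random $n$-qubit Clifford circuits, the variance per shot is at most $3\tr(O^2)$ for traceless~$O$, and stabilizer observables can be post-processed efficiently.
On many devices, however, loading a new circuit takes much longer than repeating an old one.
This motivates \emph{thrifty} or \emph{multi-shot} shadow estimation~\cite{HW,ZL}, where every circuit is run $R$ times.

Helsen and Walter (HW) found that the value of repetition depends strongly on the circuit set~\cite{HW}.
For Haar random unitaries the variance falls like $1/R$ until it is exponentially small in~$n$.
For the Clifford group there are states and observables for which it stays at $2+O(2^{-n})$ for all~$R$.
Their remedy is to insert $k$ T gates, which lowers this floor to order $(3/4)^k$.
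Chen and Zhu~\cite{CZ} obtained the same rate from a single layer of T gates, and showed that magic in the state or observable can play the same role.
Lo Monaco \emph{et al.}~\cite{LM} proved that stabilizer ancillas add nothing to a fixed Clifford measurement, which can therefore never be informationally complete.
The number of settings needed for general single-copy measurements is studied in~\cite{YCZ}.

These works measure one copy of $\rho$ at a time.
In this work we ask whether the obstruction found by HW is due to the absence of magic or to this restriction, and we find that the answer depends on~$R$.
If repetitions are free, Clifford circuits on $t$ copies lower the floor exponentially in~$t$, and we identify the exact rate.
If only polynomially many repetitions are available, then no non-adaptive Clifford protocol gains a polynomial factor from reuse, however many copies it entangles and however it processes the data.

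\begin{figure*}
\noindent\fbox{\parbox{0.47\linewidth}{\raggedright
\textbf{(a) The circuit}

\smallskip
Draw one uniformly random $n$-qubit Clifford $C$.
For $j\in\{0,k\}$, let $W_j$ be the set of $P\in\Pa_n\setminus\{I\}$ such that $CPC^\dagger$ acts as $I$ or $Z$ on each of the last $n-j$ qubits.
For $P\in W_k$, let $b_P$ be the set that Lemma~\ref{lem:odd} assigns to the first $k$ tensor factors of $CPC^\dagger$.

\smallskip
One shot consists of three measurements on disjoint copies:
\begin{enumerate}
\item On $2k+1$ copies, measure $P^{b_P}$ for all $P\in W_k$, with outcomes $\alpha_P$.
\item On two copies, measure $P\ot P$ for all $P\in\Pa_n$ (a Bell measurement), with outcomes $\beta_P$.
\item On one copy, measure all $P\in W_0$, with outcomes $\zeta_P$.
\end{enumerate}}}
\noindent\fbox{\parbox{0.47\linewidth}{\raggedright
\textbf{(b) The estimator}
\begin{enumerate}
\item Let $y_P$ be the mean of $\beta_P$ over $m$ pilot shots, and put $\phi_P=\max(y_P,\theta)^{-(k+1)}$.
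\item Take $m$ further groups of $k+1$ shots. In each group put
\[ \xi_P=\alpha_P^{(1)}\beta_P^{(1)}\cdots\beta_P^{(r_P)},\quad r_P=\tfrac12(2k+3-|b_P|), \]
where superscripts number the shots of the group, and
\[ \mathbf X=\sum_{P\in W_0}\frac{o_P\zeta_P^{(1)}}{d\pi_0},\qquad
   \mathbf T_j=\sum_{P\in W_j}\frac{o_P\phi_P\xi_P}{d\pi_j}. \]
\item Output the mean $\hat o$ of $\mathbf X-\mathbf T_0+\mathbf T_k$ over the groups.
\end{enumerate}}}
\caption{\label{fig:protocol}%
\emph{Shadow estimation with one Clifford circuit on $2k+4$ copies.}
The parameters are $\theta=2^{-k}$ and $m=(k+1)^2\,2^{k(2k+5)}$.
The number $\pi_j=(2^jd-1)/(d^2-1)$ is the probability that a given $P\neq I$ lies in~$W_j$.
The variable $\mathbf X$ is the ordinary Clifford shadow estimate, and $\mathbf T_k-\mathbf T_0$ is a correction with mean zero.}
\end{figure*}

\section{Collective thrifty shadow estimation}

A \emph{Clifford measurement} appends any number of ancillas in the state $\ket0$, applies a Clifford unitary, and measures in the computational basis.
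An \emph{$(M,t,R)$-protocol} draws $M$ Clifford measurements on $t$ copies each, from any joint distribution that does not depend on $\rho$ or~$O$, and runs each of them $R$ times.
It then outputs an estimate $\hat o$, which may be any function of $O$, the circuits and the outcomes.
There is no feed-forward, and circuits are not chosen adaptively.
We study the optimal error
\begin{equation*}
\Err(M,t,R)=\inf_{\text{protocols}}\ \sup_{\rho,O}\ \EE\big(\hat o-\tr(O\rho)\big)^2,
\end{equation*}
where $\rho$ ranges over $n$-qubit states and $O$ over traceless observables with $\tr(O^2)\leq1$.
The Clifford protocol of HW has $t=1$.
We call $c=Mt$ the \emph{width}.
It counts how many single-copy circuits would occupy the same input qubits.
A product of Clifford measurements is a Clifford measurement, so the optimal error at width $c$ is $\Err(1,c,R)$.

We write $d=2^n$, $\Pa_n=\{I,X,Y,Z\}^{\ot n}$, $\rho_P=\tr(\rho P)$ and $o_P=\tr(OP)$.
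Logarithms are in base two.
We set $[P,Q]=0$ if $P$ and $Q$ commute and $[P,Q]=1$ otherwise.
For $b\subseteq[t]=\{1,\dots,t\}$, the operator $P^b$ acts as $P$ on the copies in $b$ and trivially on the rest.
Its expectation in $\rho^{\ot t}$ is $\rho_P^{|b|}$, and
\begin{equation}\label{eq:comm}
[P^b,Q^{b'}]\equiv|b\cap b'|\,[P,Q]\pmod 2 .
\end{equation}
All proofs are given in the Supplemental Material.

\smallskip\textbf{A single complete measurement.}
By \cref{eq:comm} the operators $P\ot P$ commute.
This is why a Bell measurement reveals every $\rho_P^2$~\cite{HKP21}.
To learn signs we need sets $b$ of odd size, and these must have even intersection whenever the Pauli operators anticommute.
Such sets exist in a small ground set.

\begin{lemma}\label{lem:odd}
There is a bijection $P\mapsto b(P)$ from $\Pa_k$ to the subsets of $[2k+1]$ of odd size such that
$|b(P)\cap b(Q)|\equiv1+[P,Q]\pmod2$.
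\end{lemma}

This is the Majorana labelling of the Pauli operators.
In graph theory it is known from the rank bound on the Shannon capacity of symplectic graphs~\cite{Haemers,Peeters}.
We use it by reading the Majorana indices as labels of \emph{copies}.
All $4^k$ operators $P^{b(P)}$ then commute, and each reveals an odd power of~$\rho_P$.

\begin{theorem}\label{thm:complete}
There is a Clifford measurement whose outcome distribution on $\rho^{\ot t}$ determines $\rho$ among all $n$-qubit states if and only if $t\geq2n+1$.
\end{theorem}

Single-copy Clifford circuits need width $2^n+1$ for this task.
There is no conflict with~\cite{LM}, because our measurement only has to distinguish tensor powers.

\smallskip\textbf{A dimension-independent protocol.}
The measurement of Theorem~\ref{thm:complete} is statistically poor: most $\rho_P$ are exponentially small, and their high powers are invisible.
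But small coefficients are also the ones that a reused single-copy circuit handles well.
The floor found by HW comes from the large coefficients, and these survive being raised to a moderate power.

The protocol in \cref{fig:protocol} combines the two observations.
It applies Lemma~\ref{lem:odd} to $k$ logical qubits of a random stabilizer code, which gives access to about $2^k$ times as many Pauli operators as one basis.
It then uses the large coefficients among them to cancel the circuit-to-circuit fluctuations of the usual estimator.
This is a control variate, as in common randomized measurements~\cite{CRM}, but it needs no prior model of~$\rho$.

\begin{theorem}\label{thm:protocol}
Let $n\geq2$ and $1\leq k\leq n$.
The protocol in \cref{fig:protocol} runs one random Clifford measurement on $2k+4$ copies at most $2^{11k^2}$ times.
For every state $\rho$ and traceless observable $O$, its output is unbiased and
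\begin{equation*}
\VV(\hat o)\leq70\cdot2^{-k}\tr(O^2).
\end{equation*}
\end{theorem}

Many observables can be treated at once by taking a median over independent circuits, as in~\cite{HKP}.
For $O=\dens S-I/d$ with $\ket S$ a stabilizer state, only the stabilizers of $\ket S$ that lie in $W_k$ contribute.
There are at most $2^k$ of these on average and Gaussian elimination finds them.
The expected post-processing time is therefore polynomial in $n$ and the number of shots.

\section{Lower bounds for circuit reuse}

We now show that Theorem~\ref{thm:protocol} has the optimal dependence on the number of copies, and that the exponent $k^2$ in the number of shots is necessary.
Both bounds use states proportional to $I\pm\eta Q$ for a random Pauli operator~$Q$, a standard family in Pauli learning~\cite{HKP21,CGY,CGZ}.
We place them on a subsystem of suitable size.

\smallskip\textbf{Unlimited repetitions.}
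Our first bound determines the variance floor up to a constant.

\begin{theorem}\label{thm:floor}
Let $2^n\geq4M2^{t/2}$. Then
\begin{equation*}
\frac{2^{-t/2}}{16M}\leq\Err(M,t,R)\leq\frac{400\cdot2^{-t/2}}{M},
\end{equation*}
where the lower bound holds for all $R$ and the upper bound for $R\geq2^{3t^2}$.
\end{theorem}

For $t=1$ this confirms the conclusion of HW for every Clifford ensemble and every estimator.
For $M=1$ it says that error $\eps^2$ takes $4\log(1/\eps)+O(1)$ copies, for sufficiently large~$n$.
The proof partitions the accessible Pauli operators into commuting sets, in the spirit of the single-copy colouring bounds of~\cite{CGY}.

\smallskip\textbf{Finitely many repetitions.}
Our main result quantifies what $R$ repetitions are worth.

\begin{theorem}\label{thm:rate}
There is a universal constant $K$ such that, whenever $2^n\geq2c\,3^{\sqrt{\log(12R)}}$,
\begin{equation*}
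\frac{2^{-6\sqrt{\log R}}}{Kc\log^8(2c)}\leq\Err(1,c,R)\leq\frac{K\,2^{-\frac14\sqrt{\log R}}}{c}.
\end{equation*}
For the upper bound we also assume $c\geq\sqrt{\log R}$.
\end{theorem}

Reuse thus reduces the error by a factor of order $R$ for Haar random circuits, and by a bounded factor for single-copy Clifford circuits.
For the best collective Clifford circuits the factor is $2^{\Theta(\sqrt{\log R})}$, up to the polylogarithmic term.

For large $n$, reaching error $\eps^2$ with $R=\operatorname{poly}(1/\eps)$ therefore takes width $\eps^{-2+o(1)}$, essentially as if no circuit were reused.
Width $\eps^{-2+\gamma}$, for any fixed $\gamma>0$, takes $R=2^{\Omega(\log^2(1/\eps))}$.
With a larger constant in this exponent, logarithmic width suffices.
By contrast, one circuit with $O(\log(1/\eps))$ T gates reaches the same error in $O(\eps^{-2})$ shots~\cite{HW}.

The difficulty in the lower bound is that a wide circuit may measure $Q^b$ for exponentially many large sets~$b$.
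Each carries a tiny signal, but together they might decode the sign, as an error-correcting code would.
We exclude this by an argument modelled on recent proofs of the sunflower lemma~\cite{ALWZ,KZ,PP}.
It replaces large sets by small ones and preserves the parity constraints of \cref{eq:comm}.
A spectral estimate then bounds the number of Pauli operators that small sets can serve.

\smallskip\textbf{Pauli observables.}
The same argument applies to Pauli shadow tomography.

\begin{corollary}\label{cor:pauli}
There is a universal constant $K'$ with the following property.
Suppose that the outcome of one random Clifford measurement on $\rho^{\ot N}$ yields, for each $n$-qubit state $\rho$ and each $P\in\Pa_n$, an estimate of $\rho_P$ that has error at most $1/(K'n^4)$ with probability at least $2/3$.
Then $N>2^n/600$.
\end{corollary}

Adaptive two-copy protocols solve this task with polynomially many copies~\cite{CGY,KGKB}.
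Chen, Gong and Zhang~\cite{CGZ} proved an $\Omega(2^{n/2})$ bound, at constant accuracy, for arbitrary non-adaptive measurements on two copies at a time.
Corollary~\ref{cor:pauli} is restricted to Clifford measurements, but it allows entanglement across all copies.

Three questions remain open.
We do not know the constant in the exponent of Theorem~\ref{thm:rate}.
We do not know whether the factor $\log^8(2c)$ can be removed, which matters when $\log R=O((\log\log c)^2)$.
Finally, our hard observables have high rank, so fidelity estimation may admit better trade-offs.

\begin{thebibliography}{99}
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{HW} J. Helsen and M. Walter, Thrifty shadow estimation: Reusing quantum circuits and bounding tails, Phys. Rev. Lett. \textbf{131}, 240602 (2023).
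\bibitem{ZL} Y. Zhou and Q. Liu, Performance analysis of multi-shot shadow estimation, Quantum \textbf{7}, 1044 (2023).
\bibitem{CZ} D. Chen and H. Zhu, Nonstabilizerness enhances thrifty shadow estimation, arXiv:2410.23977.
\bibitem{LM} G. Lo Monaco, S. Lorenzo, A. Ferraro, M. Paternostro, G. M. Palma, and L. Innocenti, The non-stabilizerness cost of quantum state estimation, arXiv:2510.00157.
\bibitem{YCZ} Z. Yang, D. Chen, and H. Zhu, Optimal shadow estimation with minimal measurement settings, arXiv:2606.20003.
\bibitem{HKP21} H.-Y. Huang, R. Kueng, and J. Preskill, Information-theoretic bounds on quantum advantage in machine learning, Phys. Rev. Lett. \textbf{126}, 190505 (2021).
\bibitem{Haemers} W. Haemers, An upper bound for the Shannon capacity of a graph, Colloq. Math. Soc. J\'anos Bolyai \textbf{25}, 267 (1978).
\bibitem{Peeters} R. Peeters, Orthogonal representations over finite fields and the chromatic number of graphs, Combinatorica \textbf{16}, 417 (1996).
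\bibitem{CRM} B. Vermersch, A. Rath, B. Sundar, C. Branciard, J. Preskill, and A. Elben, Enhanced estimation of quantum properties with common randomized measurements, PRX Quantum \textbf{5}, 010352 (2024).
\bibitem{CGY} S. Chen, W. Gong, and Q. Ye, Optimal tradeoffs for estimating Pauli observables, arXiv:2404.19105.
\bibitem{CGZ} S. Chen, W. Gong, and Z. Zhang, Adaptivity can help exponentially for shadow tomography, arXiv:2412.19022.
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, and J. Zhang, Improved bounds for the sunflower lemma, Ann. Math. \textbf{194}, 795 (2021).
\bibitem{KZ} A. Kupavskii and D. Zakharov, Spread approximations for forbidden intersections problems, Adv. Math. \textbf{445}, 109653 (2024).
\bibitem{PP} J. Park and H. T. Pham, A proof of the Kahn--Kalai conjecture, J. Amer. Math. Soc. \textbf{37}, 235 (2024).
\bibitem{KGKB} R. King, D. Gosset, R. Kothari, and R. Babbush, Triply efficient shadow tomography, arXiv:2404.19211.
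\bibitem{BBRV} S. Bandyopadhyay, P. O. Boykin, V. Roychowdhury, and F. Vatan, A new proof for the existence of mutually unbiased bases, Algorithmica \textbf{34}, 512 (2002).
\bibitem{MS} T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, Canad. J. Math. \textbf{17}, 533 (1965).
\end{thebibliography}

\appendix
\onecolumngrid
\bigskip
\begin{center}
\Large\textsc{Supplemental Material}
\end{center}

We first collect the known facts that we use.
We then prove the upper bounds and the lower bounds.
Three technical lemmas, which do not depend on the theorems, are proved in the last section.

\section{Clifford measurements and set systems}

\subsection{Pauli operators and Clifford measurements}

We identify $\Pa_n$ with $\mathbb F_2^{2n}$ and write $P+Q$ for the element of $\Pa_n$ proportional to $PQ$.
Then $[\cdot,\cdot]$ is a nondegenerate symplectic form.
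For traceless $O$ we have
\begin{equation}\label{eq:parseval}
\tr(O\rho)=\frac1d\sum_{P\neq I}o_P\rho_P,\qquad\sum_Po_P^2=d\tr(O^2),\qquad\sum_P\rho_P^2\leq d .
\end{equation}
The symmetric matrix $H_{PQ}=(-1)^{[P,Q]}$ satisfies $H^2=d^2I$, so its operator norm is~$d$.
A commuting subset of $\Pa_n$ has at most $d-1$ non-identity elements, and $\Pa_n$ can be partitioned into at most $d+1$ commuting sets~\cite{BBRV}.
Any commuting set can be measured jointly by a Clifford measurement.
By Witt's theorem, the Clifford group acts transitively (up to signs) on non-identity Pauli operators, on ordered pairs of distinct commuting ones, and on ordered anticommuting pairs.

Conversely, for every Clifford measurement there is a commuting set $\mathcal L$ of Pauli operators on the input whose span contains all POVM elements (see also~\cite[Theorem~1]{LM}).
Indeed, if $U$ is the unitary and there are $a$ ancillas, each POVM element is a linear combination of the operators $\bra{0^a}U^\dagger Z^zU\ket{0^a}$, where $Z^z$ runs over the diagonal Pauli operators.
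Such an operator vanishes unless the ancilla part of $U^\dagger Z^zU$ is diagonal, and it then equals the input part up to a sign.
These input parts commute, because the full operators commute and so do their ancilla parts.

For a measurement on $c$ copies, we call $b\subseteq[c]$ a \emph{witness} for $Q$ if $|b|$ is odd and $Q^b\in\mathcal L$.
\Cref{eq:comm} gives the only property of $\mathcal L$ that the lower bounds need:
\begin{equation}\label{eq:witness}
\text{witnesses for anticommuting Pauli operators have even intersection.}
\end{equation}

\subsection{Set systems}

A family of odd subsets of $[c]$ with pairwise even intersections has at most $c$ members, since the indicator vectors are orthonormal over $\mathbb F_2$ and hence linearly independent.
This is the \emph{oddtown} theorem.
The Motzkin--Straus theorem~\cite{MS} states that, in a graph whose cliques have at most $c$ vertices, two independent samples from any distribution on the vertices are adjacent with probability at most $1-1/c$.
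Apply this to the graph on odd sets in which adjacency means even intersection.
For independent and identically distributed odd sets $b,b'\subseteq[c]$, we get
\begin{equation}\label{eq:MS}
\Pr\big(|b\cap b'|\text{ is odd}\big)\geq1/c .
\end{equation}

A \emph{$q$-random} subset of $[c]$ contains each element independently with probability~$q$.
A random nonempty set $b\subseteq[c]$ is \emph{$\kappa$-spread} if $\Pr(E\subseteq b)\leq\kappa^{-|E|}$ for all $E\subseteq[c]$.
We use the following standard consequence of the Park--Pham theorem~\cite{PP}.

\begin{lemma}[Spread lemma]\label{lem:spread}
There is a universal constant $K_0\geq1$ such that, if $b$ is $\kappa$-spread and $K_0\log(2c)/\kappa\leq q\leq1$, then a $q$-random set contains some set in the support of $b$ with probability at least $1/2$.
\end{lemma}

To deduce this, let $\mathcal F$ be the increasing family generated by the support.
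Park and Pham bound the threshold of $\mathcal F$ by $K_0\log(2c)$ times its expectation threshold.
If every member of $\mathcal F$ contains a member of a family $\mathcal C$, then $\sum_{E\in\mathcal C}\kappa^{-|E|}\geq\sum_{E\in\mathcal C}\Pr(E\subseteq b)\geq1$.
So the expectation threshold is at most $1/\kappa$.
We put $K_1=8K_0$ from now on.

\section{Collective thrifty shadow estimation}

\begin{restated}[Lemma~\ref{lem:odd}]
There is a bijection $b$ from $\Pa_k$ to the odd subsets of $[2k+1]$ with $|b(P)\cap b(Q)|\equiv1+[P,Q]\pmod 2$.
\end{restated}
\begin{proof}
The $2k+1$ operators
\[
\gamma_{2j-1}=Z^{\ot(j-1)}\ot X\ot I^{\ot(k-j)},\qquad
\gamma_{2j}=Z^{\ot(j-1)}\ot Y\ot I^{\ot(k-j)},\qquad
\gamma_{2k+1}=Z^{\ot k},
\]
where $1\leq j\leq k$, anticommute pairwise.
For an odd set $b$ put $\gamma_b=\sum_{i\in b}\gamma_i\in\mathbb F_2^{2k}$.
By bilinearity,
\[
[\gamma_b,\gamma_{b'}]\equiv|b||b'|-|b\cap b'|\equiv1+|b\cap b'|\pmod2 .
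\]
Taking $b'=\{i\}$ shows that $\gamma_b$ determines~$b$.
There are $4^k$ odd sets, so $b\mapsto\gamma_b$ is a bijection onto $\Pa_k$.
Its inverse is the required map.
\end{proof}

\begin{restated}[Theorem~\ref{thm:complete}]
Some Clifford measurement on $t$ copies determines all $n$-qubit states if and only if $t\geq2n+1$.
\end{restated}
\begin{proof}
Apply Lemma~\ref{lem:odd} with $k=n$.
By \cref{eq:comm}, $[P^{b(P)},Q^{b(Q)}]\equiv(1+[P,Q])[P,Q]\equiv0$.
One Clifford measurement on $2n+1$ copies therefore measures all the operators $P^{b(P)}$.
Its outcome distribution determines the odd power $\rho_P^{|b(P)|}$ of each real number $\rho_P$, and hence~$\rho$.

Conversely, let $Q\neq I$.
The difference between the $t$-th tensor powers of the states $(I\pm Q)/d$ is a linear combination of operators $Q^b$ with $|b|$ odd.
If $Q$ has no witness, this difference is orthogonal to every POVM element.
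A measurement that determines all states thus has a witness for each of $\gamma_1,\dots,\gamma_{2n+1}$.
By \eqref{eq:witness} and the oddtown theorem, $t\geq2n+1$.
\end{proof}

\begin{restated}[Theorem~\ref{thm:protocol}]
For $n\geq2$ and $1\leq k\leq n$, the protocol in \cref{fig:protocol} uses one Clifford measurement at most $2^{11k^2}$ times.
For all $\rho$ and traceless $O$ it satisfies $\EE\hat o=\tr(O\rho)$ and $\VV(\hat o)\leq70\cdot2^{-k}\tr(O^2)$.
\end{restated}
\begin{proof}
For $P,P'\in W_k$, the value of $[P,P']$ is determined by the first $k$ tensor factors of $CPC^\dagger$ and $CP'C^\dagger$.
So the operators $P^{b_P}$ commute, as in the previous proof, and a shot is a Clifford measurement.
We have $W_0\subseteq W_k$ and $1\leq r_P\leq k+1$, so the estimator is well defined.
The number of shots is $(k+2)m\leq2^{4k}2^{k(2k+5)}\leq2^{11k^2}$.

We normalize $\tr(O^2)=1$ and write $\|\mathbf Y\|=(\EE\mathbf Y^2)^{1/2}$ for a random variable~$\mathbf Y$.
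The Bell measurement does not depend on $C$, so $\phi=(\phi_P)$ is independent of~$C$.
Given $C$ and $\phi$, the groups are independent and identically distributed, and all measurements within a group are independent.

\emph{The mean.}
We have $\EE(\xi_P|C,\phi)=\rho_P^{|b_P|+2r_P}=\rho_P^{2k+3}$, which does not depend on~$C$.
With $h_P=\phi_P\rho_P^{2k+3}$, it follows that
\begin{equation}\label{eq:mu}
\mu:=\EE(\hat o|C,\phi)=\frac1{d\pi_0}\sum_{P\in W_0}o_P(\rho_P-h_P)+\frac1{d\pi_k}\sum_{P\in W_k}o_Ph_P .
\end{equation}
Since $\Pr(P\in W_j)=\pi_j$, \cref{eq:parseval} gives $\EE(\mu|\phi)=\tr(O\rho)$ for every~$\phi$.
In particular $\hat o$ is unbiased.

\emph{Fluctuations due to the circuit.}
Replacing $y_P$ by its mean $\rho_P^2$ turns $h_P$ into
\[
\bar h_P=\rho_P\min(1,\rho_P^2/\theta)^{k+1}.
\]
This equals $\rho_P$ if $\rho_P^2\geq\theta$, and lies between $0$ and $\rho_P$ otherwise.
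Hence $|\bar h_P|\leq1$ and $|\rho_P-\bar h_P|\leq\sqrt\theta$.
The function $y\mapsto\max(y,\theta)^{-(k+1)}$ has Lipschitz constant $(k+1)\theta^{-(k+2)}$, and $\VV(y_P)\leq1/m$.
As $m=(k+1)^2\theta^{-(2k+5)}$, we obtain
\[
\|h_P-\bar h_P\|\leq(k+1)\theta^{-(k+2)}m^{-1/2}=\sqrt\theta,
\qquad\text{and so}\qquad
\|\rho_P-h_P\|\leq2\sqrt\theta,\quad\|h_P\|\leq2 .
\]
Let $\Delta_0$ and $\Delta_k$ be the two terms of \cref{eq:mu} minus their conditional means given~$\phi$.
Then $\mu-\tr(O\rho)=\Delta_0+\Delta_k$.
We apply Lemma~\ref{lem:sampling} for fixed $\phi$ and then average over~$\phi$:
\[
\|\Delta_0\|^2\leq\frac4d\sum_Po_P^2\|\rho_P-h_P\|^2\leq16\theta,
\qquad
\|\Delta_k\|^2\leq\frac{4\theta}d\sum_Po_P^2\|h_P\|^2\leq16\theta .
\]
The triangle inequality gives $\VV(\mu)\leq64\theta$.

\emph{Fluctuations due to the shots.}
Given $C$ and $\phi$, the product $\xi_P\xi_{P'}$ equals $\beta_P^{(1)}\beta_{P'}^{(1)}$ times an independent random sign.
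Therefore
\[
\big|\EE(\xi_P\xi_{P'}|C,\phi)\big|\leq\big|\tr(\rho PP')\big|^2=\rho_{P+P'}^2 .
\]
We also have $0<\phi_P\leq\Phi:=\theta^{-(k+1)}$.
The bound on pair probabilities in Lemma~\ref{lem:sampling} now gives, for $j\in\{0,k\}$,
\[
\|\mathbf T_j\|^2\leq\frac{\Phi^2}{d^2\pi_j}\sum_Po_P^2+\frac{3\Phi^2}{d^2}\sum_Q\rho_Q^2\sum_P|o_Po_{P+Q}|
\leq\Big(\frac43+3\Big)\Phi^2\leq5\Phi^2 .
\]
Here we used $d\pi_j\geq3/4$, the Cauchy--Schwarz inequality for the last sum over $P$, and \cref{eq:parseval}.
The variable $\mathbf X$ is the usual single-shot Clifford estimate $(d+1)\bra xCOC^\dagger\ket x$, so $\|\mathbf X\|^2\leq3$~\cite{HKP}.
Hence
\[
\EE\,\VV(\hat o|C,\phi)\leq\frac{\|\mathbf X-\mathbf T_0+\mathbf T_k\|^2}m
\leq\frac{(\sqrt3+2\sqrt5)^2\Phi^2}m\leq\frac{39\,\theta^3}{(k+1)^2}\leq3\theta .
\]
By the law of total variance, $\VV(\hat o)\leq64\theta+3\theta\leq70\cdot2^{-k}$.
\end{proof}

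\section{Lower bounds for circuit reuse}

Fix $1\leq\ell\leq n$ and $0<\eta\leq1$, and let $D=2^\ell$.
For $Q\in\Pa_\ell\setminus\{I\}$ define
\begin{equation}\label{eq:hard}
\sigma_\pm=\frac{I\pm\eta Q}D,\qquad
\rho_\pm=\sigma_\pm\ot\dens0^{\ot(n-\ell)},\qquad
O=\frac Q{\sqrt D}\ot\dens0^{\ot(n-\ell)} .
\end{equation}
Then $O$ is traceless, $\tr(O^2)=1$ and $\tr(O\rho_\pm)=\pm\eta/\sqrt D$.
We regard the last $n-\ell$ qubits of each copy as ancillas.
Every circuit of a protocol then becomes a Clifford measurement on copies of an $\ell$-qubit state, and witnesses refer to this measurement.
For a measurement on $c$ copies, let $p_Q$ be the probability that an $\eta$-random subset of $[c]$ contains a witness for~$Q$.

\begin{lemma}\label{lem:reduction}
(i) The outcome distributions of a Clifford measurement on $\sigma_+^{\ot c}$ and on $\sigma_-^{\ot c}$ have total variation distance at most~$p_Q$.

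(ii) Suppose that, for every choice of circuits that a protocol can draw, its complete data under $\rho_+$ and $\rho_-$ have total variation distance at most $\tau$ for at least half of all $Q\in\Pa_\ell\setminus\{I\}$.
Then its worst-case mean squared error is at least $(1-\tau)\eta^2/(2D)$.
\end{lemma}
\begin{proof}
(i) Let $S\subseteq[c]$ be $\eta$-random.
Since $\sigma_\pm=\eta(I\pm Q)/D+(1-\eta)I/D$, the state $\sigma_\pm^{\ot c}$ is the average over $S$ of the states
\[
\sigma_{\pm,S}=D^{-c}\sum_{b\subseteq S}(\pm1)^{|b|}Q^b .
\]
If $S$ contains no witness, then $\sigma_{+,S}-\sigma_{-,S}$ is orthogonal to every POVM element.
The claim follows from convexity of the total variation distance.

(ii) Fix the circuits and $Q$.
Let $q_\pm$ be the two distributions of the data $x$, and let $a=\eta/\sqrt D$.
For every estimator,
\[
\frac12\sum_x\Big(q_+(x)\big(\hat o(x)-a\big)^2+q_-(x)\big(\hat o(x)+a\big)^2\Big)\geq a^2\sum_x\min\big(q_+(x),q_-(x)\big).
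\]
The right-hand side is at least $(1-\tau)a^2$ for at least half of all~$Q$.
Now average over $Q$ and over the circuits, and use that the worst case is at least the average.
\end{proof}

\begin{restated}[Theorem~\ref{thm:floor}]
If $2^n\geq4M2^{t/2}$, then $\Err(M,t,R)\geq2^{-t/2}/(16M)$ for all $R$, and $\Err(M,t,R)\leq400\cdot2^{-t/2}/M$ for $R\geq2^{3t^2}$.
\end{restated}
\begin{proof}
Let $k=\lfloor t/2\rfloor$, so that $[t]\subseteq[2k+1]$.
Take $\eta=1$, and let $D$ be the least power of two with $D\geq4M2^k$.
Then $D\leq2^n$ and $D<8M2^k$.

Partition $\Pa_k$ into at most $2^k+1$ commuting sets.
By Lemma~\ref{lem:odd}, this partitions the odd subsets of $[2k+1]$ into at most $2^{k+1}$ classes, within each of which all intersections are odd.
Consider one of the $M$ measurements and one class.
By \eqref{eq:witness}, the operators $Q\in\Pa_\ell\setminus\{I\}$ with a witness in this class commute, so there are at most $D-1$ of them.
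Thus at most $M2^{k+1}(D-1)\leq(D^2-1)/2$ operators have a witness in any of the measurements.
For all other $Q$, the data have the same distribution under $\rho_+$ and $\rho_-$, for every~$R$.
Lemma~\ref{lem:reduction} with $\tau=0$ gives an error of at least $1/(2D)\geq2^{-t/2}/(16M)$.

For the upper bound, if $t\leq5$ we use $M$ ordinary Clifford shadows, whose error is at most $3/M$.
If $t\geq6$ we average $M$ independent runs of Theorem~\ref{thm:protocol} with parameter $k'=\lfloor(t-4)/2\rfloor$.
We have $1\leq k'\leq n$ and $11k'^2\leq3t^2$.
Since $k'\geq(t-5)/2$, the error is at most $70\cdot2^{5/2}2^{-t/2}/M\leq400\cdot2^{-t/2}/M$.
\end{proof}

For finite $R$ we must count the Pauli operators whose witnesses are likely to appear in a sparse random set.
The next bound is linear in $c$, although the number of operators with some witness can be exponential in~$c$.

\begin{proposition}\label{prop:visible}
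Let $0<p\leq1$, $\Lambda=\log(4cD/p)$, $\kappa\geq K_1\Lambda^2$ and $\eta=\kappa^{-2}$.
For any Clifford measurement on $c$ copies of an $\ell$-qubit state, the set $\mathbb A=\{Q\in\Pa_\ell\setminus\{I\}:p_Q\geq p\}$ satisfies
\[
|\mathbb A|\leq\frac{cD}2\Big(\frac6p\Big)^{\log3/\log\kappa}.
\]
\end{proposition}
\begin{proof}
Take the distributions $\nu_Q$ provided by Lemma~\ref{lem:shorten}, and let $b,b'$ be independent samples from one of them.
We have $|b|\leq\Lambda\leq\kappa$ and $\Pr(E\subseteq b')\leq(2/p)\kappa^{-2|E|}$.
Therefore
\[
\EE\,\kappa^{|b\cap b'|}=\EE_b\sum_{E\subseteq b}(\kappa-1)^{|E|}\Pr(E\subseteq b')\leq\frac2p\Big(1+\frac1\kappa\Big)^\Lambda\leq\frac6p .
\]
As $\kappa\geq3$, Jensen's inequality gives $\EE\,3^{|b\cap b'|}\leq(6/p)^{\log3/\log\kappa}$.
The claim follows from Lemma~\ref{lem:count}.
\end{proof}

\begin{restated}[Theorem~\ref{thm:rate}]
If $2^n\geq2c\,3^{\sqrt{\log(12R)}}$, then $\Err(1,c,R)\geq2^{-6\sqrt{\log R}}/(Kc\log^8(2c))$.
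If moreover $c\geq\sqrt{\log R}$, then $\Err(1,c,R)\leq K2^{-\frac14\sqrt{\log R}}/c$.
\end{restated}
\begin{proof}
Let $u=\sqrt{\log(12R)}$, and let $D$ be the least power of two with $D\geq2c\,3^u$.
Then $D\leq2^n$ and $D<4c\,3^u$.
We apply Proposition~\ref{prop:visible} with
\[
p=\frac1{2R},\qquad\Lambda=\log(8cDR),\qquad\kappa=\max(K_1\Lambda^2,2^u).
\]
Since $6/p=2^{u^2}$ and $\log\kappa\geq u$, we get
\[
|\mathbb A|\leq\tfrac12cD\,3^u\leq D^2/4\leq(D^2-1)/2 .
\]
For $Q\notin\mathbb A$, the outcomes of one shot under $\rho_\pm$ have total variation distance at most $p$, by Lemma~\ref{lem:reduction}(i).
The outcomes of $R$ shots thus have distance at most $1/2$.
Lemma~\ref{lem:reduction}(ii) yields
\[
\Err(1,c,R)\geq\frac{\kappa^{-4}}{4D}\geq\frac{\kappa^{-4}\,3^{-u}}{16c}.
\]
Now $\Lambda\leq\log(32c^2R\,3^u)=O(u^2\log(2c))$ and $u^4=O(2^u)$, so $\kappa=O(2^u\log^2(2c))$.
Hence $\Err(1,c,R)=\Omega\big(48^{-u}/(c\log^8(2c))\big)$.
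The lower bound follows from $48<2^6$ and $u\leq\sqrt{\log R}+2$.

For the upper bound let $s=\sqrt{\log R}$.
If $s<11$, then $c$ ordinary Clifford shadows have error at most $3/c$, which suffices.
Otherwise put $k=\lfloor s/\sqrt{11}\rfloor$.
Then $1\leq k\leq n$, $2^{11k^2}\leq R$ and $2k+4\leq s\leq c$.
So at least $c/(2s)$ independent instances of Theorem~\ref{thm:protocol} fit side by side on $c$ copies.
Their average has error at most
\[
\frac{140\,s\,2^{-k}}c\leq\frac{280\,s\,2^{-s/\sqrt{11}}}c\leq\frac{K\,2^{-s/4}}c,
\]
because $1/\sqrt{11}>1/4$.
\end{proof}

\begin{restated}[Corollary~\ref{cor:pauli}]
A random Clifford measurement on $N$ copies that estimates each $\rho_P$ to within $1/(K'n^4)$ with probability at least $2/3$, for every $\rho$, has $N>2^n/600$.
\end{restated}
\begin{proof}
Suppose that $N\leq d/600$, and take $\ell=n$, $c=N$ and $p=1/10$.
Then $\Lambda=\log(40Nd)\leq2n$, so Proposition~\ref{prop:visible} applies with $\kappa=4K_1n^2$.
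For every circuit it gives $|\mathbb A|\leq30Nd\leq d^2/20\leq(d^2-1)/10$.
The average of $p_Q$ over $Q\neq I$ is therefore at most $1/5$.
By Lemma~\ref{lem:reduction}(i), for uniformly random $Q$ and a uniformly random sign, the sign in $\sigma_\pm$ can be guessed with probability at most $3/5$, even when $Q$ is known.
But if $K'>16K_1^2$, then $1/(K'n^4)<\eta$, so the sign of the estimate of $\tr(Q\sigma_\pm)=\pm\eta$ is correct with probability at least $2/3$.
This is a contradiction.
\end{proof}

\section{Technical lemmas}

The first lemma controls the random sets $W_j$ of \cref{fig:protocol}.

\begin{lemma}\label{lem:sampling}
Let $n\geq2$ and $j\in\{0,k\}$.
Then $d\pi_j\geq\frac342^j$, and $\Pr(P,P'\in W_j)\leq3\pi_j^2$ for $P\neq P'$.
For all real numbers $(a_P)_{P\neq I}$,
\[
\VV\Big(\frac1{d\pi_j}\sum_{P\in W_j}a_P\Big)\leq\frac4{2^jd}\sum_{P\neq I}a_P^2 .
\]
\end{lemma}
\begin{proof}
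Since $d\geq4$, we have $d\pi_j\geq2^j-1/d\geq\frac342^j$.

The set $W_j$ always has $(d^2-1)\pi_j$ elements.
Ordered pairs of distinct non-identity Pauli operators form two Clifford orbits, each of size at least $(d^2-1)(d^2/2-2)$.
The probability that a pair lies in $W_j$ is constant on each orbit.
It is therefore at most $\pi_j^2(d^2-1)/(d^2/2-2)\leq3\pi_j^2$.

Let $\Sigma$ be the covariance matrix of the indicators of the events $P\in W_j$, for $P\neq I$.
It is positive semidefinite, its trace is at most $(d^2-1)\pi_j$, and it annihilates the constant vector because $|W_j|$ is fixed.
By transitivity, $\Sigma$ is a linear combination of the identity, the all-ones matrix, and the submatrix of $H$ indexed by $P\neq I$.

The matrix $H$ has trace $d^2$ and satisfies $H^2=d^2I$, so its eigenvalues $\pm d$ have multiplicities $(d^2\pm d)/2$.
The plane spanned by the constant vector and the indicator of $I$ is $H$-invariant and contains one eigenvector of each sign.
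Its orthogonal complement consists of the vectors that vanish at $I$ and sum to zero.
This complement splits into two eigenspaces of $H$, each of dimension at least $(d^2-d)/2-1=(d-2)(d+1)/2$, and $\Sigma$ acts as a scalar on each.
The bound on the trace shows that both scalars are at most $2\pi_j(d-1)/(d-2)\leq3\pi_j$.
So the variance is at most $3\sum_Pa_P^2/(d^2\pi_j)\leq4\sum_Pa_P^2/(2^jd)$.
\end{proof}

For the last two lemmas, call distributions $(\nu_Q)_{Q\in\mathbb A}$ on odd subsets of $[c]$ \emph{compatible} if $|b\cap b'|$ is even whenever $b$ is in the support of $\nu_Q$, $b'$ is in the support of $\nu_{Q'}$, and $[Q,Q']=1$.
The next lemma produces compatible distributions on small sets.
These sets need not be witnesses themselves.
Choosing a core by maximization is the usual device of~\cite{ALWZ,KZ}.
The additional step here is to split off the core and keep whichever part is odd.

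\begin{lemma}\label{lem:shorten}
In the setting of Proposition~\ref{prop:visible}, there are compatible distributions $(\nu_Q)_{Q\in\mathbb A}$ on odd sets of size at most $\Lambda$ such that
$\Pr_{b\sim\nu_Q}(E\subseteq b)\leq(2/p)\eta^{|E|}$ for all $E\subseteq[c]$.
\end{lemma}
\begin{proof}
The \emph{mass} of a family of subsets of $[c]$ is the probability that an $\eta$-random set belongs to it.
We begin with a consequence of Lemma~\ref{lem:spread}.
Let $q=K_0\Lambda/\kappa\leq1/(8\Lambda)$, and note that $\Lambda\geq\log(2c)\geq1$.
The union of $\lceil3\Lambda\rceil\leq4\Lambda$ independent $q$-random sets is $q'$-random for some $q'\leq1/2\leq1-\eta$.
The complement of an $\eta$-random set is $(1-\eta)$-random.
So for any $\kappa$-spread random set,
\begin{equation}\label{eq:hit}
\text{the sets that meet every member of its support have mass at most }2^{-3\Lambda}=\Big(\frac p{4cD}\Big)^3 .
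\end{equation}

\emph{The invariant.}
For each $Q\in\mathbb A$ we maintain a family $\mathcal G_Q$ of subsets of $[c]$, and for each $S\in\mathcal G_Q$ an odd set $b_Q(S)\subseteq S$, such that
\begin{equation}\label{eq:invariant}
|b_Q(S)\cap b_{Q'}(S')|\text{ is even whenever }[Q,Q']=1,\ S\in\mathcal G_Q,\ S'\in\mathcal G_{Q'} .
\end{equation}
Initially, $\mathcal G_Q$ consists of the sets that contain a witness for $Q$, and $b_Q(S)$ is one such witness.
Then each $\mathcal G_Q$ has mass at least $p$, and \eqref{eq:invariant} holds by \eqref{eq:witness}.
At any stage, let $\mathcal G_Q(E)$ be the family of $S\in\mathcal G_Q$ with $|b_Q(S)|>\Lambda$ and $E\subseteq b_Q(S)$, and let $w_Q(E)$ be its mass.
Since $b_Q(S)\subseteq S$, we always have $w_Q(E)\leq\eta^{|E|}$.
As long as some $Q$ has $w_Q(\emptyset)>p/4$, we fix such a $Q$ and perform the following step.

\emph{Finding a core.}
Choose a nonempty $J\subseteq[c]$ that maximizes $\kappa^{|J|}w_Q(J)$.
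Some singleton has $w_Q(\{i\})\geq p/(4c)$, so
\[
\frac p{4c}\leq\kappa^{|J|}w_Q(J)\leq(\kappa\eta)^{|J|}=\kappa^{-|J|}.
\]
It follows that
\begin{equation}\label{eq:core}
|J|\leq\log(4c/p)\leq\Lambda
\qquad\text{and}\qquad
w_Q(J)\geq\Big(\frac p{4c}\Big)^2 .
\end{equation}
Call the sets $b_Q(S)\setminus J$, for $S\in\mathcal G_Q(J)$, the \emph{petals}.
They are nonempty by \eqref{eq:core}.
Draw an $\eta$-random set $S$ conditioned on $S\in\mathcal G_Q(J)$.
Its petal contains a given set $E$ disjoint from $J$ with probability $w_Q(J\cup E)/w_Q(J)$, which is at most $\kappa^{-|E|}$ by the choice of~$J$.
It never contains a set that meets~$J$.
So the random petal is $\kappa$-spread.

\emph{Updating the families.}
First delete, from every family $\mathcal G_{Q'}$, all sets that meet every petal.
Then, for each remaining $S\in\mathcal G_Q(J)$, replace $b_Q(S)$ by whichever of $J$ and $b_Q(S)\setminus J$ has odd size.
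Exactly one of them does, and both are proper subsets of $b_Q(S)$.

To check \eqref{eq:invariant}, let $[Q,Q']=1$ and let $S'\in\mathcal G_{Q'}$ be a remaining set.
It is disjoint from some petal $b\setminus J$, where $b\supseteq J$ was a value of $b_Q$ before the step.
Hence $J\cap b_{Q'}(S')=b\cap b_{Q'}(S')$, and this has even size by the invariant before the step.
Thus $b_{Q'}(S')$ has even intersection with $J$ and with every old set $b_Q(S)$.
It therefore also has even intersection with $b_Q(S)\setminus J$ whenever $J\subseteq b_Q(S)$.
So the invariant is preserved.

\emph{Termination.}
Consider the nonnegative quantity $\sum_{Q\in\mathbb A}\sum_{S\in\mathcal G_Q}\Pr(S)\,|b_Q(S)|$, where $\Pr(S)$ is the mass of $\{S\}$.
It is initially at most $cD^2$.
Each step lowers it by at least $w_Q(J)$, because every $S\in\mathcal G_Q(J)$ is either deleted or has its set $b_Q(S)$ shortened.
By \eqref{eq:core} there are at most $cD^2(4c/p)^2$ steps.
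By \eqref{eq:hit}, the total mass deleted from any one family is at most
\[
cD^2\Big(\frac{4c}p\Big)^2\Big(\frac p{4cD}\Big)^3=\frac p{4D}\leq\frac p4 .
\]
When the process stops, $w_Q(\emptyset)\leq p/4$ for all~$Q$.
The sets $S\in\mathcal G_Q$ with $|b_Q(S)|\leq\Lambda$ thus have mass at least $p/2$.
Let $\nu_Q$ be the distribution of $b_Q(S)$ for an $\eta$-random $S$ conditioned on being such a set.
Compatibility follows from \eqref{eq:invariant}, and the probability bound follows from $b_Q(S)\subseteq S$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\mathbb A\subseteq\Pa_\ell$, and let $(\nu_Q)_{Q\in\mathbb A}$ be compatible distributions on odd subsets of $[c]$.
Suppose that for every $Q\in\mathbb A$, independent samples $b,b'\sim\nu_Q$ satisfy $\EE\,3^{|b\cap b'|}\leq G$, where $G\geq1$.
Then $|\mathbb A|\leq cDG/2$.
\end{lemma}
\begin{proof}
We may assume that $\mathbb A$ is nonempty.
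Let $F(Q,Q')$ be the probability that independent samples from $\nu_Q$ and $\nu_{Q'}$ have odd intersection.
\Cref{eq:MS}, applied to the uniform mixture of the $\nu_Q$, gives $\sum_{Q,Q'}F(Q,Q')\geq|\mathbb A|^2/c$.

By the binomial theorem,
\[
\sum_{\emptyset\neq E\subseteq b\cap b'}(-2)^{|E|-1}=\frac{1-(-1)^{|b\cap b'|}}2,
\]
which is the indicator of an odd intersection.
With $f_E(Q)=\Pr_{b\sim\nu_Q}(E\subseteq b)$, this gives
\[
F(Q,Q')=\sum_{E\neq\emptyset}(-2)^{|E|-1}f_E(Q)f_E(Q').
\]
By compatibility, $F$ vanishes on anticommuting pairs.
So $F(Q,Q')=H_{QQ'}F(Q,Q')$, where $H$ is now the sign matrix of $\Pa_\ell$ and has norm~$D$.
We conclude that
\[
\frac{|\mathbb A|^2}c
\leq\sum_{E\neq\emptyset}(-2)^{|E|-1}\sum_{Q,Q'\in\mathbb A}f_E(Q)H_{QQ'}f_E(Q')
\leq\frac D2\sum_{Q\in\mathbb A}\sum_E2^{|E|}f_E(Q)^2
\leq\frac{DG}2|\mathbb A| .
\]
The last step uses $\sum_E2^{|E|}f_E(Q)^2=\EE\,3^{|b\cap b'|}$.
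\end{proof}

\end{document}
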